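# Sequential Certification of History-Dependent Simulations: Consultation Limits and Optimal Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of certifying the expected payoff of an $H$-step simulation under a reference adjudicator that can only be sampled and may depend arbitrarily on the history. Rulings are binary and the simulator's probabilities are known. Two resources are charged: consultations of the reference at the current history, and interventions that overrule or rewind the simulation. Let $K\in[1,H]$ bound the expected cumulative squared Hellinger distance between simulator and reference. For every $b\in[K,H]$, an episode with exactly the reference law can be generated with $O(b)$ interventions and $O(H^2/b)$ consultations on average. Without rewinding, the same holds for $b\ge\sqrt{KH}$. Averaging such episodes gives a certificate valid for every reference. At small error and risk, we prove this trade-off minimax optimal for each simulation with interior probabilities, a decisive last ruling, rarely repeated scenarios and a subexponential supply of logs. The bounds match up to constants once $K$ exceeds an explicit logarithm, and up to powers of that logarithm otherwise. Two further theorems treat the extremes. With unlimited consultations, the least mean number of interventions for an exact episode is asymptotic to the relative entropy of the two episode laws, when that entropy is large and single-ruling likelihood ratios are near one. With no interventions, order $H^2$ consultations per episode are necessary and sufficient for the same simulations, under a pathwise bound on the discrepancy.

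## 1 Introduction

A long simulation can be wrong even when each of its rulings is almost right. Suppose that an inexpensive adjudicator resolves $H$ events in turn, and that we want the expected payoff under an expert, or *reference*, adjudicator. Small discrepancies accumulate, so the logged histories may be atypical of those the expert would produce.

An auditor has two remedies. It can *consult* the expert about the history on display. It can also *intervene*, by overruling the simulator or restarting it from an earlier point. Handing every ruling to the expert takes $H$ consultations and up to $H$ interventions per episode. We ask how far the second number can be reduced, and at what cost in the first.

Skiredj, Skiredj and El Fallah Seghrouchni (2026) found the optimal certification cost for a product target built from a fixed number of Bernoulli tickets. They also priced the discovery of one auditable history in passive logs. They leave aside general games, live intervention, the fidelity of whole trajectories, and the comparison of passive logs with counterfactual continuation. We treat these questions in a model where every history carries its own unknown ticket.

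The main result, Theorem 5.2, identifies the attainable costs. Measure consultations $q$ and interventions $b$ in units of $\varepsilon^{-2}\log(1/\delta)$, for accuracy $\varepsilon$ and risk $\delta$. Let $K$ bound the expected cumulative discrepancy between the adjudicators. The attainable region is
$$
q\gtrsim H,\qquad b\gtrsim K,\qquad qb\gtrsim H^2 .
$$
If rewinding is forbidden, the middle condition becomes $b\gtrsim\sqrt{KH}$. The upper bounds hold for every simulation and produce exact reference trajectories. The lower bounds hold for each regular, diffuse simulation in the sense of Section 2, for small $\varepsilon,\delta$ and subexponentially many logs. They lose logarithmic factors only when $K$ is itself below a logarithm. In this setting, certifying one number is therefore as expensive as reproducing entire episodes.

**How to read the paper.** Section 2 defines the model. Section 3 constructs two exact samplers. Section 4 limits how well any strategy can steer one episode, and Section 5 turns that limit into the main theorem. Sections 6 and 7 treat unlimited consultation and passive logs. Appendix A shows that free access to stored histories weakens the lower bound by at most a logarithm.

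**Closest prior work.** The information games of Degenne and Koolen (2019), Poiani, Bernasconi and Celli (2026) and Skiredj et al. (2026) fix the parameters and let $\delta\to0$. Here there are exponentially many parameters, and reaching one of them is costly. Wang (2026) certifies policy improvement from history-dependent logs, and Chae et al. (2026) allocate expert annotation over recorded trajectories. Our logs come from the wrong dynamics, and the auditor can pay to change them. Returning to visited states is the local simulator access of reinforcement learning (Mhammedi, Foster and Rakhlin, 2024). We count each return.

Correcting a draft process to a target law is the task of speculative decoding (Leviathan, Kalman and Matias, 2023). Yin et al. (2024) show that step-by-step correction costs the sum of the total variation distances. Sun et al. (2025) introduce block verification, which we use in Section 6. These works read the target's probabilities, so they have no consultation cost to trade. Simulation from samples alone is the subject of Bernoulli factories (Nacu and Peres, 2005).

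Several of our devices are borrowed. The symmetry in Proposition 3.1 is of the kind used by Hoeffding and Simons (1970). Replacing probabilities by stored unbiased estimates is the pseudo-marginal idea (Andrieu and Roberts, 2009). The passive upper bound combines the product estimator of Dyer and Frieze (1991) with one-sided off-policy bounds, as in Karampatziakis, Mineiro and Ramdas (2021). To our knowledge, the frontier, the count in Theorem 6.1 and the passive lower bound are new.

## 2 Experiment, access protocols, and drift

### 2.1 Observable model and charged operations

A *simulation* has a finite set of scenarios with known law $\pi$ and a horizon $H\ge2$. A history $h=(i,y_1,\dots,y_t)$ consists of a scenario and $t\le H$ rulings in $\{0,1\}$. Its depth is $t$, and its children are $h0$ and $h1$. A history of depth $H$ is *complete* and has a known payoff $f(h)\in[0,1]$. The scenario may contain the players' policies and random seeds, so their observations and responses are functions of $h$.

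An *adjudicator* $r$ assigns a probability $r_h=r_h(1)=1-r_h(0)$ to each incomplete history. Write $P_r$ for the resulting episode law and $P_r(h)$ for the probability of reaching $h$. The simulator $p$ is known. The reference $\theta$ is unknown and unrestricted. The target is $F(\theta)=\int f\,dP_\theta$.

An auditor may open up to $M$ episodes, each with a fresh scenario, and may interleave work on them. Whenever an episode arrives at an incomplete history $h$, the simulator displays a fresh *proposal* $y\sim\operatorname{Bern}(p_h)$. The auditor has four operations.

- *Accept* the proposal and move to $hy$. This is free.
- *Consult* the reference at the current history, receiving a fresh $\operatorname{Bern}(\theta_h)$ response.
- *Override* the proposal and move to the other child.
- *Continue* from any history that this episode has visited, or from a child of one.

The last two operations are *interventions*. Let $Q$ and $B$ count consultations and interventions. The *continuation protocol* allows all four operations, the *override protocol* the first three, and the *passive protocol* the first two.

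All procedures may be randomized and stop almost surely. A *sampler* runs one episode and stops at a complete history. It is *exact* if that history has law $P_\theta$ for every $\theta$. An *auditor* returns a number $\widehat F$ or abstains. It is *honest* if, for every $\theta$, it returns a number with $|\widehat F-F(\theta)|>\varepsilon$ with probability at most $\delta$. It is *conclusive* on a class if it abstains there with probability at most $\delta$. Throughout,
$$
0<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac14,\qquad L=\log(1/\delta),\qquad N=L/\varepsilon^2\le M .
$$

### 2.2 Drift and a worked example

Let $\operatorname{hel}(u,w)=1-\sqrt{uw}-\sqrt{(1-u)(1-w)}$ be the squared Hellinger distance between Bernoulli laws. Its square root is a metric, and
$$
\frac{(u-w)^2}{2}\le\operatorname{hel}(u,w)\le\frac{(u-w)^2}{2w(1-w)}. \tag{1}
$$
With sums over incomplete histories and $\operatorname{kl}$ denoting Bernoulli relative entropy, put
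$$
\Gamma(\theta)=\sum_hP_\theta(h)\operatorname{hel}(\theta_h,p_h),\quad
\Delta(\theta)=\sum_hP_\theta(h)|\theta_h-p_h|,\quad
D(\theta)=\sum_hP_\theta(h)\operatorname{kl}(\theta_h,p_h).
$$
We call $\Gamma$ the *drift*. The chain rule gives $D(\theta)=\mathrm{KL}(P_\theta\Vert P_p)$, and (1) with Cauchy–Schwarz gives $\Delta\le\sqrt{2H\Gamma}$.

Let $\Theta_K=\{\theta:\Gamma(\theta)\le K\}$. A pair $(q,b)$ is *attainable* if some honest auditor is conclusive on $\Theta_K$ and has $\mathbb E_\theta Q\le qN$ and $\mathbb E_\theta B\le bN$ throughout that class.

For example, take a fair simulator and the parity of the rulings as payoff. Errors of order $H^{-1/3}$ per ruling give $K\asymp H^{1/3}$. Suppose an intervention costs as much as $H$ consultations. Handing every ruling to the expert then costs order $H^2$ per episode. Under the conditions of Corollary 5.3, the optimal order is $H^{5/3}$ with overrides and $H^{3/2}$ with continuations.

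### 2.3 Scope of the lower bounds

Fix $a_0\in(0,\frac12]$. A simulation is *regular* if $p_h\in[a_0,1-a_0]$ for every $h$, and $\{f(h0),f(h1)\}=\{0,1\}$ at depth $H-1$. Parity payoffs and payoffs equal to the last ruling both qualify.

A simulation is *diffuse* if $\max_i\pi_i\le\delta/M^2$. Some such condition is needed, because unlimited free search through logs can imitate any continuation. Skiredj et al. (2026, Appendix A) make this point for one ticket.

Positive constants $c,C$ depend at most on $a_0$ and may change between lines.

## 3 Exact episodes from sampled rulings

### 3.1 Overrides only

One expert response often disagrees with a proposal even when the simulator is perfect. Further responses let the auditor excuse most of these disagreements without introducing bias.

**Proposition 3.1 (Tie rule).** For every integer $n\ge1$, the override protocol has an exact sampler with
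$$
\mathbb E_\theta B\le\Delta(\theta)+H/\sqrt n,\qquad \mathbb E_\theta Q\le3H\sqrt n+n\Delta(\theta).
$$

*Proof.* At $h$, let $Y_1$ be the proposal and let $Y_2,Y_3,\dots$ be private $\operatorname{Bern}(p_h)$ draws. Let $X_1,X_2,\dots$ be reference responses. Put $S_j=\sum_{i\le j}(X_i-Y_i)$ and $\tau=\inf\{j\ge1:S_j=0\}$. Make $\min(\tau,n)$ consultations. Accept $Y_1$ if $\tau\le n$, and otherwise override it by $X_1$.

On $\{\tau=j\}$, the strings $(X_i)_{i\le j}$ and $(Y_i)_{i\le j}$ contain equally many ones. Exchanging them preserves both the event and the probability of each outcome. Hence $\mathbb P(Y_1=1,\tau\le n)=\mathbb P(X_1=1,\tau\le n)$, and the ruling is $\operatorname{Bern}(\theta_h)$.

For a walk with independent, identically distributed integer steps at most one, the ballot theorem states that $\mathbb P(S_1,\dots,S_j>0)=\mathbb E S_j^+/j$ (Takács, 1967). Applying it to $S$ and $-S$ gives
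$$
\mathbb P(\tau>j)=\mathbb E|S_j|/j\le|\theta_h-p_h|+j^{-1/2}.
$$
The override probability is $\mathbb P(\tau>n)$. The mean number of consultations is $\sum_{j=0}^{n-1}\mathbb P(\tau>j)\le n|\theta_h-p_h|+3\sqrt n$. Sum both bounds against $P_\theta(h)$. ∎

### 3.2 Continuations

The next lemma shows that a finite number of consultations acts like additional drift.

**Lemma 3.2 (Empirical adjudicator).** Attach $n$ independent reference responses to each incomplete history, and let $r_h$ be their mean. Then $\mathbb EP_r=P_\theta$ and $\mathbb E\Gamma(r)\le2\Gamma(\theta)+H/n$. If $0<p_h<1$ for all $h$, then also $\mathbb ED(r)\le D(\theta)+H/n$.

*Proof.* The factors of $P_r(h)$ are independent and unbiased, and they are independent of $r_h$. By (1), $\mathbb E\operatorname{hel}(r_h,\theta_h)\le1/(2n)$. The triangle inequality gives the drift bound. For the last claim, use
$$
\mathbb E\operatorname{kl}(r_h,p_h)=\operatorname{kl}(\theta_h,p_h)+\mathbb E\operatorname{kl}(r_h,\theta_h),
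$$
and bound the final term by the expected chi-square divergence, which is at most $1/n$. ∎

A sampler can generate $r_h$ when it is first needed and store it for the rest of the episode. Any method that samples $P_r$ from such readings is then exact for $\theta$.

**Theorem 3.3 (Rewinding sampler).** For every integer $n\ge1$, the continuation protocol has an exact sampler with
$$
\mathbb E_\theta Q\le8nH,\qquad \mathbb E_\theta B\le3+400\,\Gamma(\theta)+200H/n .
$$

*Proof.* By Lemma 3.2, it suffices to sample $P_r$ for a fixed $r$ with at most $8H$ readings and $3+195\,\Gamma(r)$ interventions on average.

**Drafts.** Put $\tilde p_h=p_h$ if $r_h(y)\le2p_h(y)$ for both $y$, and $\tilde p_h=r_h$ otherwise. A ruling with law $\tilde p_h$ is obtained from the proposal with override probability $|\tilde p_h-p_h|$. Since $u>2w$ implies $u-w\le6(\sqrt u-\sqrt w)^2$, this probability is at most $12\operatorname{hel}(r_h,p_h)$.

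**Blocks.** From the last committed history $g$, initially the scenario, draft rulings from $\tilde p$. Track the likelihood ratio $W=\prod r_h(y)/\tilde p_h(y)$. End the draft when $W$ leaves $(\frac12,2)$ or the history is complete. Each factor is at most two, so $W\le4$ at the end, and $\mathbb EW=1$. Commit the draft with probability $W/4$. Otherwise return to $g$ and draft again.

This is rejection sampling with four drafts on average. The committed block has the law of the $r$-process stopped by the same rule. Concatenating the blocks therefore gives $P_r$.

Let $h$ be a history at which a draft from $g$ has not yet ended. There $W>\frac12$, so the block's drafts visit $h$ on average $4P_{\tilde p}(h\mid g)\le8P_r(h\mid g)$ times. Each incomplete history on the final path is such a point for exactly one block. Thus at most $8P_r(h)$ rulings are drafted at $h$ on average. This gives at most $8H$ readings and $96\,\Gamma(r)$ overrides.

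**Number of blocks.** Follow one block under $P_r$ and put $R_t=W_t^{-1/2}$. Then $\mathbb ER_{\rm end}^2\le1$, and before the end
$$
\mathbb E(R_{t+1}\mid h_t)=R_t\{1-\operatorname{hel}(r_{h_t},\tilde p_{h_t})\},\qquad R_t\le\sqrt2 .
$$
Consequently
$$
\mathbb E(1-R_{\rm end})^2\le2(1-\mathbb ER_{\rm end})\le2\sqrt2\;\mathbb E\sum_{\rm block}\operatorname{hel}(r_h,p_h).
$$
Leaving $(\frac12,2)$ forces $|1-R_{\rm end}|\ge1-2^{-1/2}$. It therefore has probability at most $33\,\mathbb E\sum_{\rm block}\operatorname{hel}(r_h,p_h)$. Every block except possibly the last ends this way, so there are at most $1+33\,\Gamma(r)$ blocks on average. Each requires three returns on average. Adding the overrides completes the proof. ∎

## 4 Information limits for steering one episode

We hide a small bias at every history. A reference trajectory tends to agree with these biases. We show that an auditor with too few resources cannot find a trajectory that agrees as well.

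Let the simulation be regular. Put $m=H-1$, $v=a_0(1-a_0)$ and $\xi_h(y)=y-p_h$. Choose $0<k\le m/4$ and set $a=\sqrt{k/m}\le\frac12$. At depths below $m$, draw independent fair signs $s_h$ and define
$$
\theta_h(y)=p_h(y)\{1+as_h\xi_h(y)\}. \tag{2}
$$
By (1), these rulings contribute at most $k/8$ to the drift.

For a history $z$ of depth $m$, let $y_h$ be its ruling at each proper ancestor $h\prec z$. Its *score* is
$$
Z(z)=\sum_{h\prec z}s_h\xi_h(y_h).
$$
Call $z$ *good* if $Z(z)\ge\frac v2\sqrt{km}$. Under $P_\theta$, each summand has conditional mean at least $va$ and ranges over an interval of length one. For all signs and scenarios, Azuma's inequality gives
$$
P_\theta(z\text{ is good}\mid i)\ge1-e^{-v^2k/2}. \tag{3}
$$

A *search* is a strategy for one episode that learns about the signs only through consultations at depths below $m$. It may name one visited history of depth $m$.

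**Lemma 4.1 (Steering bound).** There is $\eta=\eta(a_0)\in(0,1)$ with the following property. Suppose $\eta k\ge1$ and a search always obeys $Q\le Q_0$ and $B\le B_0$. Suppose also that one of these conditions holds:

1. $Q_0\le\eta m$;
2. $B_0\le\eta k$;
3. $Q_0B_0\le\eta m^2$;
4. the search uses the override protocol and $B_0\le\eta\sqrt{km}$.

A cap that does not appear in the condition may be infinite. Then the search names a good history with probability at most $5e^{-\eta k}$.

*Proof.* Put $x=\eta k$. We show that the named history has $Z\le C\sqrt{mx}$ outside at most five *exceptional* events, each of probability at most $e^{-x}$. The constant $C$ will not depend on $\eta$, so it suffices to choose $C\sqrt\eta<v/2$.

**Posterior estimates.** Given the transcript, the signs are independent, with means $\mu_h$. A response $X$ at $h$ adds $\operatorname{artanh}(a\xi_h(X))$ to $\operatorname{artanh}\mu_h$. Thus $\mu_h$ is a martingale that moves only at consultations of $h$, by at most $2a$ each time. Conditional Hoeffding gives, outside one exceptional event,
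$$
Z(z)\le\bar Z+\sqrt{2mx},\qquad \bar Z=\sum_{h\prec z}\mu_h\xi_h(y_h). \tag{4}
$$
A consultation changes $\sum_h\mu_h^2$ by a martingale increment of size at most $4a$, plus a term at most $4a^2$. Outside one exceptional event, the maximal Azuma inequality gives, at all times,
$$
\sum_h\mu_h^2\le4a^2Q_0+4a\sqrt{2Q_0x}\le C(a^2Q_0+x). \tag{5}
$$
At most $Q_0$ of the means are nonzero. In case 1 we have $a^2Q_0\le x$, so Cauchy–Schwarz gives $\bar Z\le C\sqrt{mx}$.

**Runs.** The interventions divide the episode into at most $B_0+1$ *runs*, within which the episode moves only by accepting proposals. Suppose $U_j$ is the logarithm of the supremum, over run $j$, of a nonnegative supermartingale started at one. Ville's inequality gives $\mathbb E(e^{U_j/2}\mid\text{past})\le2$. Hence, outside one exceptional event,
$$
\sum_jU_j\le2(B_0+1+x). \tag{6}
$$

**Few interventions.** For cases 2 and 4, condition on all the signs. The variables $s_h\xi_h(y)$ at successive proposals are martingale differences bounded by one. In case 4 there are $m$ relevant proposals, and each override changes the score by at most one. Hence $Z\le\sqrt{2mx}+B_0\le3\sqrt{mx}$ outside one exceptional event.

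In case 2, let $S^j_t$ be the sum of the first $t$ differences in run $j$. Apply (6) to $\exp(\lambda S^j_t-\lambda^2t/2)$ with $\lambda=\sqrt{x/m}$. Tracing $z$ back through the starting points of runs splits its path into initial portions of distinct runs and at most $B_0$ imposed rulings. Therefore
$$
Z\le\lambda m/2+6x/\lambda+B_0\le8\sqrt{mx}.
$$

**The product condition: first visits.** In case 3 we may assume that cases 1 and 2 fail. Then $1\le x\le B_0$ and $x\le a^2Q_0$. Since $a\sqrt{Q_0B_0}\le\sqrt{mx}$, it suffices by (4) to prove $\bar Z\le Ca\sqrt{Q_0B_0}$.

The set of visited histories is closed under taking parents. The histories first visited by run $j$ therefore form one downward path, which we call its *segment*. The ancestors of $z$ meet each segment in an initial portion.

Let $y^0_h$ be the first proposal at $h$, and let $\mu^0_h$ be the posterior mean based on the consultations made during the first stay at $h$. As run $j$ traverses its segment, the running sum $T^j$ of $\mu_h\xi_h(y^0_h)$ over that segment is a martingale. It moves by at most $2a$ per consultation. Its values include every initial partial sum of $\mu_h^0\xi_h(y_h^0)$.

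Apply (6) to $\exp(\lambda T^j-2\lambda^2a^2Q^j)$, where $Q^j$ counts the run's consultations so far and $\lambda=\sqrt{B_0/(a^2Q_0)}$. This gives
$$
\sum_{h\prec z}\mu^0_h\xi_h(y^0_h)\le\sum_j\sup T^j\le2\lambda a^2Q_0+6B_0/\lambda=8a\sqrt{Q_0B_0}. \tag{7}
$$

**The product condition: revisits.** Call $h$ *special* if it has been visited more than once, or if its child opposite to $y_h^0$ has been visited. At every other ancestor of $z$, we have $\mu_h=\mu_h^0$ and $y_h=y_h^0$.

At most $2B_0$ special histories are targets of interventions or parents of targets. Each remaining one was reached for a second time through an accepted proposal at its parent. If both children of that parent had been visited, the parent is a branch point of the visited tree. Each run after the first adds at most one branch point, so this accounts for at most $2B_0$ further histories.

Otherwise the proposal was displayed at a history with exactly one visited child. Call every such proposal a *trial*. With conditional probability at least $a_0$, a trial points to the unvisited child, and it is then the last trial of its run. The probability of at least $t$ trials is thus at most
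$$
\mathbb P\{\operatorname{Bin}(t,a_0)\le B_0+1\}\le e^{B_0+1-a_0t/2}.
$$
Taking $t=\lceil6B_0/a_0\rceil$ leaves at most $CB_0$ special histories, outside one exceptional event.

The proof of (5) also applies to $\sum_h(\mu_h^0)^2$, by counting only first-stay consultations. Cauchy–Schwarz now gives
$$
\sum_{h\text{ special}}(|\mu_h|+|\mu_h^0|)\le Ca\sqrt{Q_0B_0}.
$$
Together with (7), this bounds $\bar Z$ as required. The five exceptional events come from (4), two uses of (5), (6), and the trial count. ∎

## 5 The consultation–intervention frontier

An auditor need not produce trajectories, so Lemma 4.1 does not yet bound its cost. We will make the payoff informative only after a good history. First we record a standard testing reduction.

**Lemma 5.1 (Two priors).** Let the simulation be diffuse and let $\delta$ be below a small absolute constant. Suppose an honest auditor is conclusive on the supports of two priors. Assume that each prior makes different scenarios independent, and that the two prior means of $F$ differ by at least $5\varepsilon$. Draw all $M$ scenarios in advance, and let $\mathbb P_0,\mathbb P_1$ be the two joint laws conditioned on the scenarios being distinct.

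Then the relative entropy of the transcript under $\mathbb P_0$ with respect to $\mathbb P_1$ is at least $L/2$. The conditioning at most doubles expected costs.

*Proof.* A repeated scenario has probability at most $\delta/2$, independently of $\theta$. Conditioning therefore at most doubles costs and the probability of error or abstention. Under either prior, $\operatorname{Var}F\le\max_i\pi_i/4$, so $F$ is within $\varepsilon$ of its mean except with probability $\delta$. Comparing $\widehat F$ with the midpoint of the two means gives a test with both errors at most $5\delta$. Data processing bounds the relative entropy below by $\operatorname{kl}(1-5\delta,5\delta)\ge L/2$. ∎

**Theorem 5.2 (Attainable costs).** Let $1\le K\le H$. Put $b_*=K$ for the continuation protocol and $b_*=\sqrt{KH}$ for the override protocol.

(a) For every simulation and every $b\in[b_*,H]$, the pair $(CH^2/b,\,Cb)$ is attainable, with $C$ absolute. The auditor never abstains.

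(b) Let the simulation be regular and diffuse, and put
$$
\ell=\log(HM/N),\qquad \gamma=\min\{1,K/\ell\}.
$$
There is $c=c(a_0)>0$ such that, if $\ell\le cH$, $\varepsilon\le c\gamma$ and $\delta\le c$, every attainable pair satisfies
$$
q\ge c\gamma^2H,\qquad b\ge c\gamma^2b_*,\qquad qb\ge c\gamma^4H^2 . \tag{8}
$$
In particular, (a) and (b) match up to constants when $K\ge\ell$.

*Proof.* **Attainment.** Average the payoffs of $\lceil\log(2/\delta)/(2\varepsilon^2)\rceil\le N$ independent exact episodes. Hoeffding's inequality proves honesty for every $\theta$. For continuations, use Theorem 3.3 with $n=\lceil H/b\rceil$. For overrides, use Proposition 3.1 with $n=\lceil H^2/b^2\rceil$, noting that $\Delta\le\sqrt2\,b$ on $\Theta_K$.

**The hard references.** For a large $C_0=C_0(a_0)$ chosen below, set
$$
k=\max\{K/8,\,C_0\ell\},\qquad \omega=\frac K{8k}\in\Big[\frac\gamma{8C_0},1\Big].
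$$
Take $c$ small in terms of $C_0$. Then $k\le m/4$, $20\varepsilon/\omega\le\frac14$, and every scenario has probability at most $\omega/2$. Choose a set of *active* scenarios with total probability in $[\omega/2,\omega]$. Set $\theta=p$ on all other scenarios.

On an active scenario $i$, use (2) at depths below $m$ and draw an independent bit $u_i$. At a history $z$ of depth $m$, let the reference rule deterministically so that the payoff is $u_i\mathbf 1\{z\text{ is good}\}$. Regularity makes this possible. Every resulting reference has drift at most $\omega(k/8+1)\le K$.

Give the bits mean $\frac12$ under the first prior and $\frac12+20\varepsilon/\omega$ under the second. By (3), a reference path in an active scenario is good with probability at least $\frac12$. The prior means of $F$ therefore differ by at least $5\varepsilon$, and Lemma 5.1 applies.

**Many episodes must be steered.** A *hit* is a consultation at a good history of an active scenario. Let $J$ count the episodes with a hit. Append all the signs to the transcript, which can only increase relative entropy. The two laws then differ only through the bits revealed by first hits. By the chain rule,
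$$
L/2\le\mathbb E_0J\cdot\operatorname{kl}\big(\tfrac12,\tfrac12+20\varepsilon/\omega\big)\le1600\,\varepsilon^2\omega^{-2}\,\mathbb E_0J .
$$
Thus $\mathbb E_0J\ge\omega^2N/3200$.

**Cheap episodes rarely hit.** Take caps $(Q_0,B_0)$ satisfying one condition of Lemma 4.1, and fix an episode with an active scenario. Everything concerning other scenarios is independent of this episode's signs and can be treated as private randomness.

Modify the experiment by answering this episode's depth-$m$ consultations as though no history were good. Stop before the episode exceeds either cap. The result is a search, and within the caps it agrees with the real experiment up to the first hit. It consults at most $\min(Q_0,B_0+1)\le H$ distinct histories of depth $m$.

Apply Lemma 4.1 to the search that names the $j$th of these histories, for each $j\le H$. The probability of a hit within the caps is at most $5He^{-\eta k}$. Bound the probability of exceeding a cap by Markov's inequality, and sum over episodes:
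$$
\mathbb E_0J\le2N\Big(\frac q{Q_0}+\frac b{B_0}\Big)+5MHe^{-\eta k}.
$$
Here a term with an infinite cap is omitted.

We have $MH=Ne^\ell$, $\omega\ge1/(8C_0\ell)$ and $\ell\ge\log2$. For large enough $C_0$, the last term is therefore at most $\omega^2N/6400$. Hence
$$
\frac q{Q_0}+\frac b{B_0}\ge\sigma:=\frac{\omega^2}{12800}. \tag{9}
$$

**Choice of caps.** The caps $(\eta m,\infty)$ give $q\ge\sigma\eta m$. The caps $(\infty,\eta k)$ give $b\ge\sigma\eta k$. For overrides, $(\infty,\eta\sqrt{km})$ gives $b\ge\sigma\eta\sqrt{km}$. Finally, $Q_0=2q/\sigma$ and $B_0=\eta m^2/Q_0$ give $qb\ge\sigma^2\eta m^2/4$. These inequalities imply (8). ∎

**Corollary 5.3 (Square-root price law).** Price a consultation at one and an intervention at $d\ge0$. Under the conditions of Theorem 5.2(b), with $K\ge\ell$,
$$
\inf\,\sup_{\theta\in\Theta_K}\mathbb E_\theta(Q+dB)\asymp\frac{\log(1/\delta)}{\varepsilon^2}\big(H\sqrt{1+d}+d\,b_*\big),
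$$
where the infimum is over honest auditors conclusive on $\Theta_K$. For $K<\ell$, the lower bound is multiplied by $\gamma^2$.

*Proof.* For the upper bound take $b=\max\{b_*,H/\sqrt{1+d}\}$. Conversely, a worst-case cost $TN$ makes $(T,T/d)$ attainable, with $T/0=\infty$. Apply (8). ∎

At $d=0$, continuations reach every history of an opened scenario for free. This is direct reset access, and it still requires order $HN$ consultations.

**Corollary 5.4 (Trajectory fidelity).** Let the simulation be regular and $C\le K\le H$. Suppose that, for every $\theta\in\Theta_K$, a sampler has output within total variation $\frac14$ of $P_\theta$, with $\mathbb E_\theta Q\le q$ and $\mathbb E_\theta B\le b$. Then (8) holds with $\gamma=1$.

*Proof.* Use (2) with $k=K/8$, and put $\theta=p$ at depth $m$. By (3), the output has a good prefix with probability at least $\frac12$. Lemma 4.1 and Markov's inequality give $\frac12\le q/Q_0+b/B_0+5e^{-\eta k}$. Thus (9) holds with $\sigma=\frac14$. ∎

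## 6 Unlimited consultation: one intervention per nat

When consultations are free, the optimal number of interventions can be identified at each individual reference, including its leading constant for small steps. Let $B^*(\theta)$ be the infimum of $\mathbb E_\theta B$ over exact samplers in the continuation protocol.

**Theorem 6.1 (Relative entropy counts interventions).** Suppose $0<p_h<1$ for all $h$. Write $D=\mathrm{KL}(P_\theta\Vert P_p)$ and $\alpha=\max_{h,y}\log\{\theta_h(y)/p_h(y)\}$. Then
$$
\frac{D-1}{1+\alpha}\le B^*(\theta)\le D+\log(1+D)+1 .
$$
In particular, $B^*(\theta)/D\to1$ whenever $D\to\infty$ and $\alpha\to0$.

The upper bound resembles the cost of channel simulation (Harsha et al., 2010). Its mechanism is a discrete analogue of the decomposition of a path at its maximum (Williams, 1974).

*Proof.* **Lower bound.** Consider the running record of $\log\{P_\theta(h)/P_p(h)\}$ over visited histories. An intervention raises it by at most $\alpha$. By Ville's inequality, the further rise during a run exceeds $u$ with conditional probability at most $e^{-u}$, so its conditional mean is at most one. The final record is at least the log-likelihood ratio of the output, whose mean is $D$. Hence $D\le\alpha\mathbb EB+\mathbb EB+1$.

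**One round.** Use the empirical adjudicator $r$ of Lemma 3.2. Each round is the block verification of Sun et al. (2025), applied to the whole remaining episode. For a descendant $h$ of the committed history $g$, put $W(h)=P_r(h\mid g)/P_p(h\mid g)$. Let $\overline W(h)$ be the maximum of $W$ along the path from $g$ to $h$, and define
$$
\phi(h)=P_r(h\mid g)/\overline W(h),\qquad \phi_+(h)=\phi(h0)+\phi(h1),
$$
with $\phi_+=0$ at complete histories. Then $\phi_+(h)\le\phi(h)\le P_p(h\mid g)$ and $\phi(g)=1$.

Accept proposals to the end, reading $r$ along the way. Scan the stored draft backwards until a history is selected, selecting $h$ with probability
$$
\frac{\phi(h)-\phi_+(h)}{P_p(h\mid g)-\phi_+(h)}.
$$
By backward induction, the denominator is the probability that the scan reaches $h$, and $\phi(h)$ is the probability that $h$ or a descendant is selected.

If the selected history is complete, stop. Otherwise intervene and commit the child $hy$, chosen with probability proportional to
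$$
P_r(hy\mid g)\{1/\overline W(h)-1/\overline W(hy)\}.
$$
These two weights sum to $\phi(h)-\phi_+(h)$. The round therefore has the same law as running $r$ from $g$ until $\log W$ exceeds an independent standard exponential variable, or until the end. It uses an intervention exactly when the level is exceeded. In particular, the sampler is exact.

**Counting rounds.** Now measure $W$ and $\overline W$ from the start of the episode, and put $\beta=\int\log\overline W\,dP_r$. The $j$th intervention requires $\log\overline W$ to exceed a sum of $j$ independent exponentials, which are independent of the path. Thus $\mathbb E(B\mid r)\le\beta$.

Along any path,
$$
\overline W_t-\overline W_{t-1}\le W_t(\log\overline W_t-\log\overline W_{t-1}).
$$
Summing and integrating under $P_p$ gives $\int\overline W\,dP_p\le1+\beta$. By Jensen's inequality,
$$
\beta-D(r)=\int\log(\overline W/W)\,dP_r\le\log(1+\beta).
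$$
Since $\log u\le u/2$, we get $1+\beta\le2(1+D(r))$. Substituting back gives $\beta\le D(r)+\log(1+D(r))+1$. Average over $r$ using concavity and Lemma 3.2, and let $n\to\infty$. ∎

With overrides alone, the corresponding infimum is $\Delta(\theta)$. Proposition 3.1 approaches this value. Conversely, converting a $p_h$-proposal into a $\theta_h$-ruling needs override probability at least $|\theta_h-p_h|$, as in Yin et al. (2024).

## 7 No intervention: the quadratic cost of passive logs

Under the conditions of Theorem 5.2(b), no honest passive auditor is conclusive on $\Theta_K$. Passive certification becomes possible when the discrepancy is bounded along every path. Let $\Theta^\circ$ consist of the references with $\sum_{h\prec z}(\theta_h-p_h)^2\le2$ for every complete $z$.

**Theorem 7.1 (Passive logs).** Let the simulation be regular.

(a) If $M\ge CN$, some honest passive auditor is conclusive on $\Theta^\circ$ and always has $Q\le CH^2N$.

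(b) If the simulation is diffuse and $\varepsilon,\delta\le c$, every honest passive auditor conclusive on $\Theta^\circ$ has $\sup_{\Theta^\circ}\mathbb E_\theta Q\ge cH^2N$. This remains true if it sees all logs in advance and consults their histories in any order.

*Proof.* **Upper bound.** Consult $H$ times at each history of a log, obtaining means $r_h$. Put $W=\prod r_h(y_h)/p_h(y_h)$. For every $\theta$, the variables $Wf$ and $W(1-f)$ are nonnegative, with means $F$ and $1-F$. At each history,
$$
\sum_y\frac{\mathbb Er_h(y)^2}{p_h(y)}\le1+\frac{(\theta_h-p_h)^2+1/H}{v}.
$$
Normalizing the summands to a transition kernel shows that $\mathbb EW^2\le V:=e^{3/v}$ on $\Theta^\circ$.

Use $n=\lceil4VN\rceil$ logs and $\lambda=\varepsilon/V$. Define
$$
A_1=\frac1{\lambda n}\Big\{\sum_{e\le n}\log(1+\lambda W_ef_e)-\log\frac2\delta\Big\},
$$
and define $A_0$ in the same way with $1-f_e$. Markov's inequality gives $F\in[A_1,1-A_0]$ with probability at least $1-\delta$, for every $\theta$. Return the midpoint if $A_0+A_1\ge1-2\varepsilon$, and otherwise abstain. This auditor is honest.

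On $\Theta^\circ$, we have $\mathbb E(1+\lambda W)^{-1}\le1-\lambda+\lambda^2V$. With probability at least $1-\delta$, therefore,
$$
\sum_e\log(1+\lambda W_e)\ge n\lambda(1-\varepsilon)-L .
$$
Since $(1+\lambda Wf)(1+\lambda W(1-f))\ge1+\lambda W$, this event gives $A_0+A_1\ge1-\varepsilon-4L/(\lambda n)\ge1-2\varepsilon$.

**The hard references.** Use (2) with $k=\frac14$, so that $a=1/(2\sqrt m)$. Given the signs, attach to each depth-$m$ history an independent sign $G_z$ with mean $\beta\sin(Z(z)/\sqrt m)$. Let the reference rule so that the payoff is $(1+G_z)/2$. All these references lie in $\Theta^\circ$.

Draw the signs from their prior and then $z$ from the reference. Given $z$, the signs on its path are independent with means $a\xi_h$, where $\xi_h=\xi_h(y_h)$. Hence
$$
\mathbb E\{\sin(Z/\sqrt m)\mid z\}=\operatorname{Im}\prod_{h\prec z}\Big(\cos\frac{\xi_h}{\sqrt m}+\mathrm i\,a\xi_h\sin\frac{\xi_h}{\sqrt m}\Big).
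$$
The product has modulus at least $\cos^m(m^{-1/2})\ge\frac12$. Because $a_0\le|\xi_h|\le1$, each factor has argument in $[a_0^2/(4m),1/m]$. The imaginary part is thus at least $a_0^2/16$. Lemma 5.1 therefore applies to the priors with $\beta=0$ and $\beta=160\varepsilon/a_0^2\le\frac12$.

**Information per consultation.** Reveal every log and its sign $G_e$ at the outset. Let $Z_e$ be the score of log $e$, and put
$$
\Psi_e=\mathbb E_0\{\sin(Z_e/\sqrt m)\mid\text{transcript}\}.
$$
Under $\mathbb P_0$, the signs $s_h$ remain conditionally independent. The likelihood ratio of the transcript is consequently $\prod_e(1+\beta G_e\Psi_e)$.

Each $\Psi_e$ is a bounded martingale, and it starts at zero by symmetry. It is affine in each $\mu_h$, with slope at most $m^{-1/2}$ in absolute value. It therefore moves only at consultations on log $e$, by at most $2a/\sqrt m=1/m$ each time. At the stopping time, $\mathbb E_0G_e\Psi_e=0$ and $\sum_e\mathbb E_0\Psi_e^2\le\mathbb E_0Q/m^2$.

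Using $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$, we conclude that
$$
L/2\le\beta^2\,\mathbb E_0Q/m^2 .
$$
This proves (b). ∎

## 8 Discussion and conclusions

The table collects the optimal orders, in units of $\varepsilon^{-2}\log(1/\delta)$. The first two rows assume the conditions of Theorem 5.2(b) with $K\ge\ell$. The last assumes those of Theorem 7.1.

| Protocol | References | Interventions $b$ | Consultations |
|---|---|---|---|
| Continuation | $\Theta_K$ | $b\gtrsim K$ | $H+H^2/b$ |
| Override | $\Theta_K$ | $b\gtrsim\sqrt{KH}$ | $H+H^2/b$ |
| Passive | $\Theta^\circ$ | none | $H^2$ |

A better simulator, or the ability to rewind, lowers the number of interventions that is unavoidable. Within this range, neither changes the order of consultations needed at a given feasible number of interventions.

The certification bounds are minimax over references for each given simulation, and their constants are not sharp. A reference known to share parameters across histories can be much cheaper to certify. We have not treated larger ruling alphabets, drift below one, or gates that cannot be consulted. Whether the powers of $\gamma$ in (8) can be removed remains open.

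## Appendix A: Consulting stored histories

In Section 2, consulting an earlier history requires returning to it. This convention affects the lower bound by at most a logarithm.

**Proposition A.1.** Suppose that every visited history may be consulted without an intervention. Then Theorem 5.2(b) holds with its last inequality replaced by $qb\ge c\gamma^4H^2/\log H$.

*Proof.* Only case 3 of Lemma 4.1 used the order of consultations. Replace its condition by $Q_0B_0\log(3m)\le\eta m^2$. As before, we may assume $1\le x\le B_0$.

Encode the named path by recording, for each run, how many histories of its segment are proper ancestors of $z$, and the ruling taken at the last of them. At the others, the path follows the first proposal. There are at most $(3m)^{B_0+1}$ codes.

A fixed code assigns each history a coefficient as soon as its first proposal is displayed, before it can be consulted. The corresponding weighted sum of the $\mu_h$ is a martingale with at most $Q_0$ increments, each of size at most $2a$. For the code of the named path, this sum is $\bar Z$. Azuma's inequality and a union bound give
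$$
\bar Z\le2a\sqrt{2Q_0\{(B_0+1)\log(3m)+x\}}\le C\sqrt{mx}
$$
outside one exceptional event. The proof of Theorem 5.2 now applies with the modified caps. ∎
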